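# A Dimension for Distribution-Free Density Ratio Estimation and the Iterated-Logarithm Cost of Large Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

In *density ratio estimation* (DRE), a flexible model can lower its training loss by blowing up at numerator observations. A standard remedy for this *train-loss hacking* assumes an upper bound $R$ on the ratio, and its guarantees deteriorate with $R$. We ask how many numerator observations an arbitrary model class needs for $L^1$ error $\varepsilon$ when the denominator distribution is unrestricted. We introduce the *ceiling dimension* and prove that it determines this number up to a rescaling of its parameters, factors polynomial in $1/\varepsilon$ and in the logarithm of the dimension, and a factor $\log^* R$. The upper bound allows misspecification and uses $R$ times as many denominator observations. The iterated logarithm cannot be removed: a class of constant dimension can require $\Omega(\sqrt{\log^* R})$ numerator observations. We also show that loss minimization cannot match our guarantees. On suitable classes for which constantly many numerator observations suffice, Bregman divergence minimization needs $\Omega(\log R)$, with or without the non-negative correction. For any objective that scores models one at a time, the worst-case requirement over such classes is unbounded in $R$.

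## 1. Introduction

Density ratios are used in covariate shift adaptation, outlier detection, two-sample testing, and learning from positive and unlabeled data. Most estimators minimize an empirical Bregman divergence (BD) over a model class (Sugiyama et al., 2012).

Kato & Teshima (2021) observed that flexible models exploit this objective by taking huge values on the numerator sample, and named the effect *train-loss hacking*. Extending Kiryo et al. (2017), they used an upper bound $R$ on the ratio to derive a non-negative correction. Their experiments tolerate a moderately loose bound, but their generalization bound for least squares grows polynomially in $R$. Other responses to large ratios include intermediate distributions (Rhodes et al., 2020), different losses (Kitazawa, 2024), and transformed relative ratios (Liu et al., 2026). These analyses concern particular estimators. They do not say which property of a model class makes DRE possible, or whether a large ratio makes the problem harder in itself.

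Learning theory answers part of this question. The fat-shattering dimension characterizes the learnability of bounded conditional probabilities (Kearns & Schapire, 1994; Alon et al., 1997), but converting DRE to that problem loses powers of $R$. When the denominator distribution is known, DRE is density estimation. Estimators built from pairwise tests then give bounds free of $R$ under VC-type conditions (Yatracos, 1985; Baraud et al., 2017). This is the closest earlier work, and its conditions are only sufficient. For general classes of distributions, Lechner & Ben-David (2024) rule out a characterization by a combinatorial dimension. DRE has additional structure, because one class must be learned against every denominator distribution.

We use this structure to identify the relevant dimension. It is the fat-shattering dimension of the log-ratios with one extra requirement: a model that exceeds a witness level may do so by a factor of at most two. Points at which a model blows up therefore do not count toward shattering, and the main difficulty is to control them anyway. We show that a class of dimension $d$ can blow up on only $O(d\log^*R)$ numerator observations, apart from a small fraction of the sample.

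Our contributions are (1) this bound on train-loss hacking, (2) upper and lower bounds on the numerator sample size for every model class, (3) a proof that the iterated logarithm is necessary, and (4) impossibility results for BD minimization and for general objectives. The results concern sample size only. Our estimator is not computationally efficient, and we do not optimize constants.

## 2. Problem setting

Let $P$ and $Q$ be the numerator and denominator distributions on a space $\mathcal X$ with measurable singletons. We observe independent i.i.d. samples of sizes $n_{\rm nu}$ from $P$ and $n_{\rm de}$ from $Q$.

**Basic assumption and goal.** We assume that $r^*=dP/dQ$ exists and is at most a known $R\ge2$, $Q$-almost surely. The error of an estimator is $\|\hat r-r^*\|:=\int|\hat r-r^*|\,dQ$. This is the largest bias that the weights $\hat r$ can cause in the mean of a function bounded by one.

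A *model class* $\mathcal H$ is a family of measurable functions $\mathcal X\to[0,\infty)$, taken to be countable for measurability. Normalization depends on $Q$, so we work with $\bar{\mathcal H}=\{ch:c\ge0,\ h\in\mathcal H\}$.

Let $n^*(\mathcal H,R,\varepsilon)$ be the least $n_{\rm nu}$ for which some estimator, using some finite $n_{\rm de}$, satisfies $\mathbb E\|\hat r-r^*\|\le\varepsilon$ for all $(P,Q)$ with $r^*\in\bar{\mathcal H}$ and $r^*\le R$ almost surely. Estimators may be randomized and need not take values in $\bar{\mathcal H}$.

**Additional notation.** The iterated logarithm $\log^*R$ is the number of applications of $\log_2$ needed to bring $R$ down to at most one. The symbol $\lesssim$ hides absolute constants, $\vee$ and $\wedge$ denote maximum and minimum, and $[k]=\{1,\dots,k\}$. Sample averages are written $\hat{\mathbb E}_{\rm nu}$ and $\hat{\mathbb E}_{\rm de}$.

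### 2.1 BD minimization and its non-negative correction

Let $f$ be strictly convex and twice continuously differentiable on $(0,R]$. For constants $A$ and $\kappa\in[0,1/R]$, put
$$\ell_1(t)=tf'(t)-f(t)+A,\qquad \ell_2(t)=\kappa\big(tf'(t)-f(t)\big)-f'(t).$$
The empirical BD, up to a constant, and the corrected objective of Kato & Teshima (2021) are
$$\widehat{\rm BD}_f(r)=\hat{\mathbb E}_{\rm de}\ell_1(r)-\hat{\mathbb E}_{\rm nu}f'(r),$$
$$\widehat{\rm nnBD}_f(r)=\big(\hat{\mathbb E}_{\rm de}\ell_1(r)-\kappa\hat{\mathbb E}_{\rm nu}\ell_1(r)\big)_++\hat{\mathbb E}_{\rm nu}\ell_2(r).$$

### 2.2 Measuring train-loss hacking

Fix an integer $N$ and let $n=N/(R+1)$. A *mixed sample* consists of $N$ i.i.d. pairs $(Z_i,T_i)$ with $T_i\sim{\rm Bernoulli}(1/(R+1))$. The point $Z_i$ is a fresh numerator observation if $T_i=1$, and a fresh denominator observation otherwise. On average this uses $n$ numerator and $Rn$ denominator observations. Given the points, the labels are independent, with
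$$\mathbb P(T_i=1\mid Z_1,\dots,Z_N)=\frac{r^*(Z_i)}{R+r^*(Z_i)}.\tag{1}$$

The models that are bounded and roughly normalized on these points form the set
$$\mathcal F=\Big\{r=ch:\ h\in\mathcal H,\ c\in\mathbb Q_{\ge0},\ \max_i r(Z_i)\le R,\ \sum_i r(Z_i)\le4Rn\Big\}.$$
Write $\rho=r^*\vee1$. The *hacking count* at level $K$ is
$$W_K=\max_{r\in\mathcal F}\#\{i:\ T_i=1,\ r(Z_i)\ge K\rho(Z_i)\}.$$

## 3. DRE based on the ceiling dimension

### 3.1 Ceiling dimension

A function $r$ *touches* a pair $(x,w)$ if $w\le r(x)\le2w$. It is *$\gamma$-low* there if $r(x)\le(1-\gamma)w$.

**Definition 1.** Let $\gamma\in(0,1/2]$ and $\Lambda\in[1,\infty]$. A finite set $B\subset\mathcal X$ is *shattered* if there are finite witnesses $w(x)\in[1,\Lambda]$ with the following property. For every $S\subset B$, some $r\in\bar{\mathcal H}$ touches $(x,w(x))$ for all $x\in S$ and is $\gamma$-low at $(x,w(x))$ for all $x\in B\setminus S$.

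The *ceiling dimension* $d_\gamma(\mathcal H,\Lambda)$ is the supremum of the sizes of shattered sets. The *ordinary dimension* $D_\gamma(\mathcal H)$ is defined in the same way, with $\Lambda=\infty$ and without the ceiling $r(x)\le2w$. By convention, both are at least one.

The ordinary dimension is a fat-shattering dimension of log-ratios. It lies between $d_\gamma$ and the pseudo-dimension of $\bar{\mathcal H}$. We also set
$$\Gamma(\mathcal H,R)=\min\{d_{1/2}(\mathcal H,R)\log^*R,\ D_{1/2}(\mathcal H)\}.$$

**Example.** Enumerate the subsets $S\subset[k]$ by $\nu(S)\in[2^k]$, and let $h_S(i)=8^{i\nu(S)}\mathbf 1\{i\in S\}$. The ordinary dimension is $k$. However, touching two given points determines $\nu(S)$. Multiples of one function cannot shatter two further points, so the ceiling dimension is at most three.

The ceiling dimension gives short lists of approximations, valid wherever a model has not blown up.

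**Lemma 1.** *Let $z_1,\dots,z_M\in\mathcal X$ and $0<\tau\le1/2$. Suppose that $0<\varepsilon\le\underline w_i\le\overline w_i\le R$ and $\overline w_i/\underline w_i\le\lambda$. There is a list $\mathcal L\subset(0,\infty)^M$ with*
$$\log|\mathcal L|\lesssim d_{\tau/2}(\mathcal H,R/\varepsilon)\,\log^2\big(2+M+M\tau^{-1}\log\lambda\big)$$
*such that every $r\in\bar{\mathcal H}$ has a representative $v\in\mathcal L$ satisfying*
$$e^{-\tau}\le\frac{v_i}{r(z_i)\vee\underline w_i}\le e^\tau\qquad\text{whenever }r(z_i)\le\overline w_i.$$

The proof is in Appendix A.

### 3.2 The estimator

**Algorithm 1.** The inputs are $\mathcal H$, $R$, $N$, and $\varepsilon\in(0,1/2]$. Let $K$ be the least power of $256$ that is at least $2^{64}\vee\varepsilon^{-4}$. Form two independent mixed samples, and mark a uniformly random position in each. If the observations run out, return zero.

1. *Learn an envelope $s$.* To evaluate $s(x)$, overwrite the marked entry of the first sample by $(x,0)$. Choose $g\in\mathcal F$ to minimize $\max_{r\in\mathcal F}e(r,g)$, where
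$$e(r,g)=\#\{i:\ T_i=1,\ r(Z_i)\ge2K(g(Z_i)\vee1)\}.$$
Set $s(x)=R\wedge16K(g(x)\vee1)$.

2. *Thin the second sample.* Retain every numerator entry. Retain each denominator entry independently with probability $s(Z_i)/R$.

3. *Estimate below the envelope.* To evaluate $\hat r(x)$, overwrite the marked entry of the second sample by a retained entry $(x,0)$. Write $s_i=s(Z_i)$. Apply Lemma 1 to the retained points with
$$\tau=\varepsilon,\qquad\underline w_i=\varepsilon(1+s_i/K),\qquad\overline w_i=R\wedge2s_i.$$
For $v\in\mathcal L$, put $p^v_i=(v_i\wedge s_i)/((v_i\wedge s_i)+s_i)$. Let $\Sigma=\{{\rm sign}(p^v-p^{v'}):v,v'\in\mathcal L\}$, and choose $\hat v\in\mathcal L$ to minimize
$$\Delta(v)=\max_{\sigma\in\Sigma}\Big|\sum_i\sigma_i(T_i-p_i^v)\Big|.$$
Return $\hat v_i\wedge s_i$, where $i$ is the marked position.

### 3.3 Motivation and intuitive justification

Step 1 chooses the model that its competitors can greatly exceed on the fewest numerator observations. The true ratio scores well if the hacking count is small. The winner therefore cannot lie far below the truth on much of $P$. This replaces the global bound $R$ by an approximate pointwise bound $s$ whose mean is bounded independently of $R$. Step 3 is the minimum-distance method of Yatracos (1985), applied below this envelope.

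The iterated logarithm comes from two competing costs. A normalized model exceeds the truth by a factor $2^a$ only on a set of $P$-mass about $2^{-a}$. Recording the height of a blow-up, up to a factor of two, is much cheaper: there are only $2^{a/8}$ possibilities between $2^a$ and $2^{2^{a/8}}$. One counting argument thus handles this whole range, and $\log^*R$ such ranges reach $R$.

## 4. Theoretical justification

### 4.1 A bound on train-loss hacking

**Theorem 1.** *Let $r^*\le R$, and let $K\ge2^{64}$ be a power of $256$. With probability at least $1-2/K-1/n$,*
$$W_K\le8\,\Gamma(\mathcal H,R)+16\,nK^{-1/4}.$$

The ratio $r^*$ need not belong to the class. The proof is in Appendix B.

### 4.2 Sample complexity of an arbitrary class

Let ${\rm opt}=\inf\{\|r-r^*\|:r\in\bar{\mathcal H},\ r\le R\ \ Q\text{-a.s.}\}$.

**Theorem 2 (Upper bound).** *There are absolute constants $c,C>0$ with the following property. Let $\varepsilon\in(0,1/2]$ and $d=d_{c\varepsilon}(\mathcal H,R/(c\varepsilon))$. Suppose that*
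$$\min\Big\{n_{\rm nu},\frac{n_{\rm de}}R\Big\}\ge C\Big(\frac{d\log^2(d/\varepsilon)}{\varepsilon^2}+\frac{\Gamma(\mathcal H,R)}{\varepsilon}\Big).$$
*Then Algorithm 1, with a suitable $N$ and a constant multiple of $\varepsilon$ as inputs, satisfies*
$$\mathbb E\|\hat r-r^*\|\le C\,{\rm opt}+\varepsilon$$
*for all $(P,Q)$ with $r^*\le R$.*

**Theorem 3 (Lower bound for every class).** *For every $\mathcal H$, $R\ge16$, and $\varepsilon\le1/128$,*
$$n^*(\mathcal H,R,\varepsilon)\ge\frac{d_{64\varepsilon}(\mathcal H,R/16)}{400}-1.$$
*This holds even if $Q$ is given to the estimator.*

The proofs are in Appendices C and D. Since $\Gamma\le d\log^*R$, the two theorems give the characterization stated in the abstract. In particular, $n^*$ is finite for all $R$ and $\varepsilon$ exactly when $d_\gamma(\mathcal H,\Lambda)$ is finite for all $\gamma$ and all finite $\Lambda$.

The ordinary dimension cannot replace the ceiling dimension in Theorem 3. In the example of Section 3.1 with $R=8^{k2^k}$, it equals $k$, while $n^*=O(\log^*k)$ at fixed accuracy.

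A finite ordinary dimension does remove $R$ from the numerator requirement. For example, exponentials of ReLU networks of a fixed architecture with $U$ parameters and depth $L$ have $D_\gamma=O(UL\log U)$ (Bartlett et al., 2019). In this case Theorem 2 is a two-sample counterpart of the bounds of Baraud et al. (2017).

A denominator sample of order $R$ is needed in general. When $\mathcal H$ consists of the indicator of one point, the estimator must still distinguish mass $1/R$ from mass $2/R$ at that point.

### 4.3 The iterated logarithm is necessary

**Theorem 4.** *For every integer $d\ge1$, there is a class $\mathcal H_d$ with $d_\gamma(\mathcal H_d,\infty)\le12d$ for all $\gamma$ such that*
$$n^*(\mathcal H_d,R,\varepsilon)\ge\frac{d\,(\log^*R)^{d/(d+1)}}{320\,\varepsilon}$$
*whenever $\varepsilon\le1/8$ and $\log^*R\ge2\log^*d+10$. This holds even if $Q$ is given to the estimator.*

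If also $d\ge\log_2\log^*R$, the lower bound is at least $d\log^*R/(640\varepsilon)$. In this range, the second term of Theorem 2 is optimal up to a constant.

For $d=1$, we obtain a single class that can be learned from $O(\log^*R)$ numerator observations at fixed accuracy, although no fixed number works for all $R$. A bound on the ratio is therefore indispensable for some classes of finite dimension. A very loose bound costs almost nothing in numerator observations.

The construction, in Appendix E, lets the height of each part of a model encode all its lower parts. Encoding hypotheses in function values is familiar from multiclass learning (Daniely & Shalev-Shwartz, 2014). Recursive constructions with $\log^*$ lower bounds also occur in private learning (Bun et al., 2015).

## 5. Limits of loss minimization

Algorithm 1 compares models in pairs. We next ask whether a better loss could achieve the same guarantees.

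An *objective* is any real-valued measurable score $\Phi(h)$ computed from a model $h$ and the two samples. It may depend on $Q$, $R$, and the sample sizes, and it may optimize over multiples of $h$. It may not depend on which other models belong to $\mathcal H$. Corrected, clipped, trimmed, and penalized losses are included.

**Theorem 5.** *Fix $n_{\rm nu},n_{\rm de}\ge1$.*

*(i) Let $R\ge16^{2n_{\rm nu}+2}$. For every $f,A,\kappa$ as in Section 2.1, there are $Q$, a finite class $\mathcal H$, and a true ratio $r^*\in\mathcal H$ with the following property. With probability at least $1/3$, every minimizer of $\widehat{\rm BD}_f$ or $\widehat{\rm nnBD}_f$ over $\{ch:c>0,\ h\in\mathcal H,\ ch\le R\}$ has error at least $3/8$.*

*(ii) For every $\delta\in(0,1)$, there is $R_0(n_{\rm nu},\delta)$ such that the following holds for $R\ge R_0$. For every objective $\Phi$, there are $Q$, a finite class $\mathcal H$, and a true ratio $r^*\in\mathcal H$ such that, with probability at least $1-\delta$, some minimizer $h$ of $\Phi$ over $\mathcal H$ satisfies $\inf_{c\ge0}\|ch-r^*\|\ge1/2$.*

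*In both parts, all members of $\mathcal H$ are bounded by $R$, and $D_\gamma(\mathcal H)\le40$ for every $\gamma$.*

By Theorem 2, these classes can be learned to any fixed accuracy from a number of numerator observations that does not depend on $R$. Breaking ties by a fixed order on models does not help in (ii), because the proof uses only the order that $\Phi$ induces.

Part (i) is in the tradition of counterexamples to maximum likelihood (Bahadur, 1958). Part (ii) rests on intransitivity: a successful objective would have to prefer each member of a cycle of models to the next. The proofs are in Appendix F.

## 6. Conclusion

The ceiling dimension controls both train-loss hacking and the numerator sample size of distribution-free DRE. Beyond that dimension, the size of the ratio costs at most an iterated logarithm, and this cost cannot be removed in general. No objective that scores models separately attains our guarantees for all classes. Whether they can be attained efficiently for structured classes remains open.

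## References

- Alon, N., Ben-David, S., Cesa-Bianchi, N., and Haussler, D. Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM*, 1997.
- Alon, N., Hanneke, S., Holzman, R., and Moran, S. A theory of PAC learnability of partial concept classes. *FOCS*, 2021.
- Bahadur, R. R. Examples of inconsistency of maximum likelihood estimates. *Sankhyā*, 1958.
- Baraud, Y., Birgé, L., and Sart, M. A new method for estimation and model selection: ρ-estimation. *Invent. Math.*, 2017.
- Bartlett, P. L., Harvey, N., Liaw, C., and Mehrabian, A. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.
- Bun, M., Nissim, K., Stemmer, U., and Vadhan, S. Differentially private release and learning of threshold functions. *FOCS*, 2015.
- Daniely, A. and Shalev-Shwartz, S. Optimal learners for multiclass problems. *COLT*, 2014.
- Furstenberg, H. and Katznelson, Y. An ergodic Szemerédi theorem for commuting transformations. *J. Analyse Math.*, 1978.
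- Kato, M. and Teshima, T. Non-negative Bregman divergence minimization for deep direct density ratio estimation. *ICML*, 2021.
- Kearns, M. and Schapire, R. Efficient distribution-free learning of probabilistic concepts. *JCSS*, 1994.
- Kiryo, R., Niu, G., du Plessis, M. C., and Sugiyama, M. Positive-unlabeled learning with non-negative risk estimator. *NeurIPS*, 2017.
- Kitazawa, Y. Alpha-divergence loss function for neural density ratio estimation. arXiv:2402.02041, 2024.
- Komlós, J., Pach, J., and Woeginger, G. Almost tight bounds for ε-nets. *Discrete Comput. Geom.*, 1992.
- Lechner, T. and Ben-David, S. Inherent limitations of dimensions for characterizing learnability of distribution classes. *COLT*, 2024.
- Liu, R.-R., Fan, J., Shi, L., and Guo, Z.-C. Unbounded density ratio estimation and its application to covariate shift adaptation. arXiv:2603.29725, 2026.
- Rhodes, B., Xu, K., and Gutmann, M. U. Telescoping density-ratio estimation. *NeurIPS*, 2020.
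- Sugiyama, M., Suzuki, T., and Kanamori, T. Density-ratio matching under the Bregman divergence: a unified framework of density-ratio estimation. *Ann. Inst. Statist. Math.*, 2012.
- Yatracos, Y. G. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 1985.

## A. Proof of Lemma 1

A family of partial labelings in $\{0,1,\star\}^m$ shatters a set of coordinates if it realizes every binary pattern there. We use the following result.

**Lemma 2 (Alon et al., 2021).** *If such a family shatters no set of more than $d\ge1$ coordinates, then there is a set of at most $\exp(O(d\log^2(m+2)))$ binary vectors that contains an extension of each of its members.*

Call a pair $(x,w)$ a *site*. A model labels a site $1$ if it touches it, $0$ if it is $\gamma$-low there, and $\star$ otherwise. Two sites $(x,w)$ and $(x,w')$ with $w\le w'$ cannot receive the labels $0$ and $1$, respectively. Shattered sites therefore have distinct points. Since $\bar{\mathcal H}$ is closed under scaling, at most $d_\gamma(\mathcal H,R/\varepsilon)$ sites with witnesses in $[\varepsilon,R]$ can be shattered.

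Take $\gamma=\tau/2$ and the sites $(z_i,\underline w_ie^{j\tau})$ for integers $j\ge0$ with $\underline w_ie^{j\tau}\le\overline w_i$. For each binary vector from Lemma 2, let $v_i$ be the largest witness for index $i$ that is labeled $1$, or $\underline w_i$ if there is none. This gives a list of the stated size.

Suppose that the binary vector extends the labeling of $r$, and that $r(z_i)\le\overline w_i$. Let $w$ be the largest grid value not exceeding $r(z_i)\vee\underline w_i$. Then
$$w\le r(z_i)\vee\underline w_i<e^\tau w.$$
Either $r$ touches $(z_i,w)$, or $w=\underline w_i$. Every witness at least $e^{2\tau}w$ is labeled $0$, because $e^{-\tau}\le1-\tau/2$. Hence $v_i\in\{w,e^\tau w\}$, which proves the lemma. ∎

## B. Proof of Theorem 1

The sum $\sum_ir^*(Z_i)$ has mean at most $2Rn$ and variance at most $2R^2n$. It is therefore at most $4Rn$ with probability at least $1-1/n$. Condition on such points. With $\rho_i=\rho(Z_i)$ and $V=\sum_i\rho_i$, we have
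$$Rn\le V\le6Rn.$$
By (1), the labels are independent and $\mathbb P(T_i=1)\le\rho_i/R$. In this proof, $d=d_{1/2}(\mathcal H,R)$, and "low" means $1/2$-low.

**Ranges of heights.** Let $a_0=\log_2K$ and $a_{j+1}=2^{a_j/8}$. These are multiples of eight, with $a_{j+1}\ge2a_j$ and $a_{j+1}/16\ge2^{a_j/16}$. Hence at most $\log^*R$ of them satisfy $a_j\le\log_2R$.

Fix one such $j$, and put
$$a=a_j,\qquad t=\max\{d,\lceil n2^{-a/4}\rceil\},\qquad k=8t.$$
Define a random site $(Z_i,2^y\rho_i)$ by choosing $i$ with probability $\rho_i/V$ and, independently, a uniform integer $y\in[a_j,a_{j+1})$. There are at most $2^{a/8}$ values of $y$. For each $r\in\mathcal F$, Markov's inequality gives
$$\mathbb P(r\text{ is not low at the site})\le2^{1-a}\,\frac{\sum_ir(Z_i)}V\le8\cdot2^{-a}.\tag{2}$$

**Random sites are rarely all touched.** Let $\pi$ be the probability that some $r\in\mathcal F$ touches all of $k$ independent random sites. We bound $\pi$ using a large ghost sample, as in Komlós et al. (1992).

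Draw $M=t2^a/16$ independent sites. Call a $k$-subset of $[M]$ *isolated* if some $r\in\mathcal F$ touches all its sites and is low at all but at most $t$ of the others. Condition on the first $k$ sites, and fix a model that touches them if one exists. By (2), the expected number of other sites at which it is not low is at most $t/2$. Thus
$$\mathbb P([k]\text{ is isolated})\ge\pi/2.$$

Now fix all $M$ sites. There are at most $(eM/t)^t$ choices of the exceptional set. For each choice, consider the models in $\mathcal F$ that touch or are low at every remaining site. Their sets of touched sites form an ordinary set system. It has VC dimension at most $d$, because shattered sites have distinct points and touched witnesses lie in $[1,R]$. By Sauer's lemma, it has at most $(eM/t)^t$ members.

There are consequently at most $(eM/t)^{2t}$ isolated sets. Exchangeability gives
$$\pi\le\frac{2(eM/t)^{2t}}{\binom Mk}\le2\Big(\frac{e2^a}{16}\Big)^{2t}\big(128\cdot2^{-a}\big)^k\le\big(128\cdot2^{-3a/4}\big)^k.\tag{3}$$

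**Return to the numerator sample.** Call a $k$-subset $S\subset[N]$ *attainable* if some $r\in\mathcal F$ satisfies $2^{a_j}\le r(Z_i)/\rho_i<2^{a_{j+1}}$ for all $i\in S$. An attainable set has at least one assignment of levels $y$ at which this model touches all its sites. Therefore
$$\pi\ge k!\,2^{-ak/8}\sum_{S\text{ attainable}}\ \prod_{i\in S}\frac{\rho_i}V.$$
By (3) and $n/k\le2^{a/4}/8$, the probability that some attainable set has all its labels equal to one is at most
$$\frac{(6n)^k}{k!}\,2^{ak/8}\,\pi\le\big(96e\cdot2^{-3a/8}\big)^k\le2^{-ak/8}\le2^{-a}.$$

Summing over $j$, the failure probability is at most $2/K$. Outside the failure event, each model has fewer than $8t\le8d+8n2^{-a_j/4}$ numerator observations in range $j$. Hence
$$W_K\le8d\log^*R+16nK^{-1/4}.$$

For the bound involving $D_{1/2}$, use the single level $y=a=a_0$, redefine touching as $r(x)\ge w$, and replace $d$ by $D_{1/2}(\mathcal H)$. The same argument treats all heights at once and gives $W_K\le8D_{1/2}(\mathcal H)+8nK^{-1/4}$. We apply whichever version attains the minimum defining $\Gamma$. ∎

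## C. Proof of Theorem 2

Let $\varepsilon$ denote the input of Algorithm 1, and put $d=d_{\varepsilon/2}(\mathcal H,R/\varepsilon)$. Choose the least $N$ for which
$$n\ge d\varepsilon^{-2}\log^2(d/\varepsilon)+\Gamma(\mathcal H,R)/\varepsilon.$$
Then
$$d\log^2(n/\varepsilon)\lesssim\varepsilon^2n,\qquad\Gamma\le\varepsilon n,\qquad\sqrt n\lesssim\varepsilon n.\tag{4}$$
We prove that the expected error is $\lesssim{\rm opt}+\varepsilon$. Rescaling $\varepsilon$ then gives the theorem.

The algorithm uses at most $4Rn$ denominator observations. It uses at most $4n$ numerator observations except with probability $O(1/n)$. Returning zero has error one, so we may analyze the algorithm with an unlimited supply.

Since $0\in\bar{\mathcal H}$, we can fix a rational multiple $r^\circ$ of a member of $\mathcal H$ with $r^\circ\le R$ almost surely and
$$\alpha:=\|r^\circ-r^*\|\le1\wedge({\rm opt}+\varepsilon).$$

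### C.1 The envelope

We claim that
$$\mathbb E\int s\,dQ\le96K,\qquad\mathbb E\,P(r^*>s)\lesssim\alpha+\varepsilon.\tag{5}$$

Run Step 1 on the unmodified first sample, obtaining $g$, and set
$$A_t=\{i:r^*(Z_i)\ge t(g(Z_i)\vee1)\}.$$
Overwriting the marked entry by $(X,0)$ with $X\sim Q$ has the same law as conditioning that entry to have label zero. Therefore
$$\mathbb E\int s\,dQ\le\frac{16K}{Rn}\,\mathbb E\sum_i(1-T_i)(g(Z_i)\vee1)\le96K.$$

Introduce ghost labels $T'_i=(1-T_i)U_i$, where, given the sample, the $U_i$ are independent Bernoulli variables with means $r^*(Z_i)/R$. Write $T(S)=\sum_{i\in S}T_i$, and similarly for $T'$. The same conditioning gives
$$n\,\mathbb E\,P(r^*>s)\le\mathbb E\,T'(A_{16K}).\tag{6}$$
By (1), $(Z,T')$ has the same law as $(Z,T)$. Moreover, given $Z$ and $I=\{i:T_i+T'_i=1\}$, the differences $T_i-T'_i$ for $i\in I$ are independent uniform signs. Let $W'_K$ be the hacking count for $T'$.

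Let $G$ be the event that $r^\circ\in\mathcal F$ and that both $W_K$ and $W'_K$ satisfy the bound of Theorem 1. The sum $\sum_ir^\circ(Z_i)$ has mean at most $3Rn$ and variance at most $3R^2n$. Thus $\mathbb P(G^c)\lesssim1/K+1/n$. Since $T'([N])$ has mean $n$ and variance at most $n$, the event $G^c$ contributes at most
$$n\mathbb P(G^c)+\sqrt n\lesssim\varepsilon n$$
to the right side of (6).

Let $b$ count the numerator observations at which $r^\circ<r^*/2$. Then $\mathbb Eb\le2\alpha n$. For every $r\in\mathcal F$, we have $e(r,r^\circ)\le W_K+b$. On $G$, the choice of $g$ therefore implies
$$T(A_{4K})\le e(r^\circ,g)+b\le W_K+2b.\tag{7}$$

To transfer this bound to $T'$, apply Lemma 1 to the points indexed by $I$, with
$$\tau=\tfrac12,\qquad\underline w_i=1\vee\frac{r^*(Z_i)}{16K},\qquad\overline w_i=R\wedge K\rho(Z_i).$$
Here $\overline w_i/\underline w_i\le16K^2$. For $v$ in the resulting list, put $S_v=\{i\in I:r^*(Z_i)\ge8Kv_i\}$. If $v$ represents $g$, then for all $i\in I$ with $g(Z_i)<K\rho(Z_i)$,
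$$i\in A_{16K}\ \Longrightarrow\ i\in S_v\ \Longrightarrow\ i\in A_{4K}.$$
Let $\xi=\max_v|T(S_v)-T'(S_v)|$. By (7), on $G$,
$$T'(A_{16K})\le W'_K+2W_K+2b+\xi.$$

The list depends only on $(Z,I)$. The maximal inequality for sums of independent signs, followed by the arithmetic–geometric mean inequality, gives
$$\mathbb E\xi\lesssim\varepsilon\,\mathbb E|I|+\frac d\varepsilon\,\mathbb E\log^2\frac{|I|+2}\varepsilon\lesssim\varepsilon n.$$
The last step uses $\mathbb E|I|=2n$, the concavity of $\log^2$ on $[e,\infty)$, and (4). On $G$, both hacking counts are $\lesssim\varepsilon n$. Together with (6), this proves (5).

### C.2 Estimation below the envelope

Condition on $s$, and run Steps 2 and 3 without overwriting an entry. The retained numerator and denominator points have mean measures $nr^*\,dQ$ and $ns\,dQ$. Given the retained positions and points, the labels are independent, with means
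$$p_i=\frac{r^*(Z_i)}{r^*(Z_i)+s_i}.$$
The list $\mathcal L$ does not depend on these labels. For $v\in\mathcal L$,
$$|p_i^v-p_i|=\frac{s_i\,|(v_i\wedge s_i)-r^*(Z_i)|}{((v_i\wedge s_i)+s_i)(r^*(Z_i)+s_i)}.\tag{8}$$

Let $v^\circ$ represent $r^\circ$. We have $|(v_i^\circ\wedge s_i)-r^*(Z_i)|\le\psi(Z_i)$, where
$$\psi=r^*\mathbf 1\{r^*>s\}+|r^\circ-r^*|+2\varepsilon r^\circ+2\varepsilon(1+s/K).$$
Indeed, the first term suffices if $r^*>s$. The second suffices if $r^*\le s$ and $r^\circ>2s$. In the remaining case, $r^\circ(Z_i)\le\overline w_i$ and Lemma 1 applies. Taking expectations over both samples, (5) and (8) give
$$\mathbb E\|p^{v^\circ}-p\|_1\le n\,\mathbb E\int\psi\,dQ\lesssim n(\alpha+\varepsilon).\tag{9}$$

Let $\zeta=\max_{\sigma\in\Sigma}|\sum_i\sigma_i(T_i-p_i)|$. Using the sign vector of $p^{\hat v}-p^{v^\circ}$, we obtain
$$\|p^{\hat v}-p^{v^\circ}\|_1\le\Delta(\hat v)+\Delta(v^\circ)\le2\|p^{v^\circ}-p\|_1+2\zeta.\tag{10}$$
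If $M$ is the number of retained points, then $\mathbb EM\le n(1+96K)$. Bernstein's maximal inequality, Jensen's inequality, and (4) give
$$\mathbb E\zeta\lesssim\varepsilon\,\mathbb E\sum_ip_i+\frac d\varepsilon\,\mathbb E\log^2\frac{M+2}\varepsilon\lesssim\varepsilon n.$$
Combining this with (9) and (10) yields $\mathbb E\|p^{\hat v}-p\|_1\lesssim n(\alpha+\varepsilon)$.

Finally, condition the marked entry to be a retained denominator entry. Such entries have mean measure $ns\,dQ$, so
$$\mathbb E\int_{r^*\le s}|\hat r-r^*|\,dQ=\frac1n\,\mathbb E\sum_{\substack{i\text{ retained},\ T_i=0\\ r^*(Z_i)\le s_i}}\frac{|(\hat v_i\wedge s_i)-r^*(Z_i)|}{s_i}\le\frac4n\,\mathbb E\|p^{\hat v}-p\|_1,$$
where the inequality follows from (8). Since $0\le\hat r\le s$, the error on $\{r^*>s\}$ is at most $P(r^*>s)$. Applying (5) completes the proof. ∎

## D. Proof of Theorem 3

Let $\gamma=64\varepsilon$. Let $B$ be a shattered set of size $d\ge400$, with witnesses $w(x)\in[1,R/16]$ and models $r_S$. For smaller dimensions the claim is trivial.

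Two independent uniform subsets of $B$ satisfy $|S\setminus S'|<d/8$ with probability at most $e^{-d/32}$. A union bound gives a family of $M=\lfloor e^{d/64}\rfloor$ subsets with $|S\setminus S'|\ge d/8$ for every ordered pair of distinct members.

Let $Q(x)=\beta/w(x)$ on $B$, where the normalizing constant satisfies $\beta\ge1/d$. For each $S$ in the family, put
$$V_S=\sum_{x\in B}\frac{r_S(x)}{w(x)}\in[d/8,2d],\qquad P_S(x)=\frac{r_S(x)}{w(x)V_S}.$$
The ratio $dP_S/dQ=r_S/(\beta V_S)$ belongs to $\bar{\mathcal H}$ and is at most $R$ on $B$.

If $V_S\le V_{S'}$, then $P_S(x)-P_{S'}(x)\ge\gamma/(2d)$ on $S\setminus S'$. The distributions are thus at total variation distance at least $\gamma/16$, and their ratios are at $L^1(Q)$ distance at least $\gamma/8$.

Since $P_S(x)\le16/d$, the Kullback–Leibler divergence of $P_S$ from the uniform distribution is at most $\log16$. If $n_{\rm nu}<d/400-1$, then
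$$n_{\rm nu}\log16+\log2\le d/144\le\tfrac12\log M.$$
By Fano's inequality, for some $S$ the error is at least $\gamma/16$ with probability at least $1/2$. The expected error is then at least $\gamma/32>\varepsilon$. ∎

## E. Proof of Theorem 4

### E.1 Construction

For each $J\ge1$, we build a finite component. Let $q$ be the least power of two that is at least $8d^2J$, and let $\mathbb F$ be the field with $q$ elements. The component consists of a point $o$ and the *levels*
$$\{j\}\times\mathbb F\times\mathbb F^{m_j},\qquad j\in[J].$$
A parameter is $\theta=(\theta_1,\dots,\theta_J)$, where $\theta_j$ is an $m_j$-tuple of polynomials over $\mathbb F$ of degree less than $d$.

Set $m_1=y_1=1$. For $j\ge2$, enumerate the prefixes $\theta_{<j}$ by $\nu_j(\theta_{<j})\in[N_j]$, where $N_j=q^{d(m_1+\dots+m_{j-1})}$. Set
$$y_j=m_{j-1}\,\nu_j(\theta_{<j}),\qquad m_j=m_{j-1}N_j.$$
Thus $1\le y_j\le m_j$, and $y_j$ determines $\theta_{<j}$. Define $h_\theta(o)=1$ and
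$$h_\theta(j,u,v)=q^{y_j}\,\mathbf 1\{v\text{ and }\theta_j(u)\text{ agree in their first }y_j\text{ coordinates}\}.$$

The domain is the disjoint union of the components. The class $\mathcal H_d$ contains all the functions $h_\theta$, extended by zero outside their component, and the indicator of each component.

### E.2 The ceiling dimension

A shattered set lies in one component, since some model touches all its points. First consider sets shattered by multiples of the $h_\theta$ alone.

*At most three levels are met.* Suppose that $x_1,\dots,x_4$ lie in levels $j_1<\dots<j_4$. If $ch_\theta$ touches both $x_3$ and $x_4$, then
$$q^{y_{j_4}-y_{j_3}}\in\Big[\frac{w(x_4)}{2w(x_3)},\frac{2w(x_4)}{w(x_3)}\Big].$$
As $q>4$, this determines $y_{j_4}-y_{j_3}$. The number $y_{j_4}$ is a multiple of $m_{j_4-1}$, while $1\le y_{j_3}\le m_{j_4-1}$. Hence $y_{j_4}$, and with it $\theta_{<j_4}$, is determined. The restrictions of all such models to $\{x_1,x_2\}$ are therefore multiples of one vector. They cannot realize both (touch, low) and (low, touch).

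*At most $d+2$ points lie in one level $j$.* Remove a point of this level with the largest witness, and let $B'$ be the remaining points of the level. Each model takes only one nonzero value on the level. A model that is low at $x\in B'$ and touches the removed point must therefore vanish at $x$. Thus for each $x\in B'$ there is a model that vanishes at $x$ and is positive on $B'\setminus\{x\}$. Denote its level-$j$ polynomial tuple by $\theta^x$ and its exponent by $y^x$.

Suppose that $|B'|\ge d+2$, and choose $x$ with the largest $y^x$. There is $x'\in B'\setminus\{x\}$ such that $B'\setminus\{x,x'\}$ contains either a point with the same $u$-coordinate as $x'$ or $d$ points with distinct $u$-coordinates. The first $y^{x'}$ coordinates of $\theta^x$ and $\theta^{x'}$ agree at every $u$ occurring in $B'\setminus\{x,x'\}$. In both cases they also agree at the $u$-coordinate of $x'$. Since the model for $x$ is positive at $x'$, so is the model for $x'$. This is a contradiction.

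Including $o$, such a set has at most $3d+7$ points. Adding the constant function increases this bound by at most two. Indeed, fix two points with $w(x)\ge w(x')$. No constant touches $x$ and is low at $x'$, so the remaining points are shattered without constants. Hence
$$d_\gamma(\mathcal H_d,\infty)\le3d+9\le12d.$$

### E.3 Indistinguishability

Fix a component and let $\beta=4\varepsilon$. Let $Q$ put mass $1-\beta$ at $o$ and spread mass $\beta/J$ uniformly on each level. The constant one and all $h_\theta$ are density ratios with respect to $Q$, and $\|h_\theta-1\|\ge\beta$.

Draw $\theta$ uniformly, and then draw $n=n_{\rm nu}$ observations from $h_\theta\,dQ$. Their levels and $u$-coordinates are independent of $\theta$ and have the same law as under $Q^n$. Condition on these, and suppose that each level contains at most $d$ observations, with distinct $u$-coordinates.

Given $\theta_{<j}$ and the observations in lower levels, $y_j$ is fixed and $\theta_j$ is uniform. Its values at up to $d$ distinct arguments are independent and uniform. The $v$-coordinates observed in level $j$ are therefore independent and uniform. By induction on $j$, the sample has the same conditional law as under $Q^n$.

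The total variation distance between the mixture and $Q^n$ is consequently at most
$$J\binom n{d+1}\Big(\frac\beta J\Big)^{d+1}+\binom n2\frac{\beta^2}{Jq}.$$
If $n\beta\le dJ^{d/(d+1)}/10$, this is at most $(e/10)^{d+1}+1/200<1/4$.

For any estimator, let $Y=\beta\wedge\|\hat r-1\|$. Its error is at least $Y$ when $r^*=1$, and at least $\beta-Y$ when $r^*=h_\theta$. The expected errors under $Q^n$ and under the mixture thus sum to at least $3\beta/4=3\varepsilon$. If the component is bounded by $R$, it follows that
$$n^*(\mathcal H_d,R,\varepsilon)\ge\frac{dJ^{d/(d+1)}}{40\varepsilon}.\tag{11}$$

### E.4 The size of the ratio

Put $R_j=q^{m_j}$, so that the component is bounded by $R_J$. Since $m_j\ge2m_{j-1}$, we have $N_j\le R_{j-1}^{2d}$. Hence
$$\log_2R_j=N_j\log_2R_{j-1}\le R_{j-1}^{2d+1}\le2^{2^{R_{j-1}}}.$$
Each level therefore adds at most three to the iterated logarithm. Also, $q\le16d^2J\le2^{\max\{d,J,16\}}$, which gives $\log^*q\le\log^*d+J+3$. Thus
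$$\log^*R_J\le\log^*d+4J.$$
Choose $J=\lfloor(\log^*R-\log^*d-1)/4\rfloor$. Then $R_J<R$ and $J\ge(\log^*R)/8$. Substituting into (11) proves the theorem. ∎

## F. Proof of Theorem 5

Both parts use the following count. Suppose that the condition $r(x)\ge w$, for $w>0$, is a fixed Boolean combination of at most seven comparisons, each between a fixed function of $(x,w)$ and a parameter of $r$. Then at most $(M+1)^7$ patterns occur on $M$ sites. This is less than $2^M$ for $M>40$, so $D_\gamma\le40$.

### F.1 Bregman objectives

Write $n=n_{\rm nu}$ and $U=f'(R/8)-f'(2)>0$. The intervals $[t/8,2t]$, for $t=16,16^2,\dots,16^{2n+1}$, have disjoint interiors and lie in $[2,R/8]$. Choose one with
$$f'(2t)-f'(t/8)\le\frac U{2n+1}.$$

Let $Q$ be uniform on $[0,1)$, and let $E=[0,1/(2t))$. Set $r^*=t$ on $E$ and $r^*=b$ elsewhere, where $b\in[1/2,1]$ normalizes the ratio. Partition $E^c$ into finitely many intervals $I$ of length at most $1/(6n_{\rm de})$. Let $h_I$ equal $t/4$ on $E$, $R/4$ on $I$, and $b$ elsewhere. The class consists of $r^*$ and all $h_I$, and the count above applies to it.

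For every $c>0$,
$$\|ch_I-r^*\|\ge\tfrac18|c-4|+\tfrac14|c-1|\ge\tfrac38.$$
Any model with smaller error must therefore be $cr^*$ with $c\in[1/2,2]$.

With probability at least $\frac12\cdot\frac56>\frac13$, some interval $I$ contains a numerator observation and no denominator observation. On this event, replace $cr^*$ by $ch_I$, which is at most $R/2$. Since $\ell_1$ is increasing, $\hat{\mathbb E}_{\rm de}\ell_1$ does not increase.

On $(0,R/2]$, the derivatives of both $-f'$ and $\ell_2$ lie between $-f''$ and $-f''/2$. For either function, the observation in $I$ lowers the numerator average by at least $U/(2n)$. The observations in $E$ raise it by at most $U/(2n+1)$. Both numerator averages thus strictly decrease. Since
$$\widehat{\rm nnBD}_f(r)=\max\big\{\widehat{\rm BD}_f(r)-\kappa A,\ \hat{\mathbb E}_{\rm nu}\ell_2(r)\big\},$$
both objectives strictly decrease. Hence $cr^*$ is not a minimizer. ∎

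### F.2 Arbitrary objectives

We use the multidimensional Szemerédi theorem.

**Lemma 3 (Furstenberg & Katznelson, 1978).** *For every finite $F\subset\mathbb Z^k$ and $\delta>0$, and all sufficiently large $L$, every subset of $[L]^k$ of density at least $\delta$ contains $v+tF$ for some $v\in\mathbb Z^k$ and some integer $t\ge1$.*

Write $n=n_{\rm nu}$, and fix an integer $k\ge\max\{2,n^2/\delta\}$. Call $v'\in[L]^k$ a *successor* of $v\in[L]^k$ if, for some $t\ge1$, we have $v'_j=v_j-t$ for all but at most one $j$.

Let $F=\{c^0,\dots,c^{k-1}\}$, where $c^a_j=(j-a)\bmod k$. Every copy $v+tF\subset[L]^k$ is a directed cycle of the successor relation. By Lemma 3, we can fix $L=L(n,\delta)$ so that every subset of $[L]^k$ without a directed cycle has density less than $\delta/2$. Set $R_0=2^L$.

Let $Q$ be uniform on $[k]\times[0,1)$, and draw independent uniform $U_1,\dots,U_k\in[0,1)$. For $v\in[L]^k$, let $I_j(v)$ be the dyadic interval of length $2^{-v_j}$ containing $U_j$. Define the density ratio
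$$r_v(j,x)=2^{v_j}\,\mathbf 1\{x\in I_j(v)\}.$$
Draw independent uniform $j_1,\dots,j_n\in[k]$, and use $\tilde X_a=(j_a,U_{j_a})$, $a\in[n]$, as the numerator sample. This sample does not depend on $v$.

Fix the $U_j$, this sample, and the denominator sample. Call $v$ *good* if $\Phi(r_v)<\Phi(r_{v'})$ for every successor $v'$ of $v$. The good vectors contain no directed cycle. Hence an independent uniform $v$ is good with probability less than $\delta/2$.

Given the function $r_v$, the variables $U_j$ are independent and uniform on their intervals. We can therefore couple $\tilde X_1,\dots,\tilde X_n$ with an i.i.d. sample from $r_v\,dQ$ so that they agree unless two indices $j_a$ coincide. This has probability at most $\delta/2$.

For a function $r$ of the above form, let $\mathcal H(r)$ consist of $r$ and all normalized functions obtained as follows. Choose $t\ge1$ and a block $i$. Replace each interval $I_j$, $j\ne i$, by its $t$-th dyadic ancestor, and replace $I_i$ by any dyadic interval, keeping all depths in $[L]$. This finite class depends only on $r$, and $\mathcal H(r_v)$ contains $r_{v'}$ for every successor $v'$.

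Averaging over $r_v$ now yields a fixed $r^*$ with the following property. With probability at least $1-\delta$ under genuine i.i.d. sampling, some $h\ne r^*$ in $\mathcal H(r^*)$ satisfies $\Phi(h)\le\Phi(r^*)$. On this event, $\Phi$ has a minimizer $h\ne r^*$.

For any such $h$ and any $c\ge0$, each of the $k-1$ enlarged intervals contributes
$$\frac1k\Big(|1-c2^{-t}|+c(1-2^{-t})\Big)\ge\frac1k$$
to $\|ch-r^*\|$. The total is at least $1/2$.

It remains to bound the dimension. Let $v$ and $I_j$ be the depths and intervals of $r^*$. Let $a(j,x)$ be the least $t\ge0$ for which the $t$-th ancestor of $I_j$ contains $x$. Every multiple of a member of $\mathcal H(r^*)$ has the form
$$c\,2^{v_j}\,\mathbf 1\{j\ne i,\ a(j,x)\le t\}+c'\,\mathbf 1\{j=i,\ b\le x<b'\}.$$
Whether this is at least $w>0$ is determined by the seven comparisons
$$j<i,\quad j>i,\quad a(j,x)\le t,\quad w2^{-v_j}\le c,\quad x\ge b,\quad x<b',\quad w\le c'.$$
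Hence $D_\gamma(\mathcal H(r^*))\le40$. ∎
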